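\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\e}{\varepsilon}
\newcommand*{\la}{\langle}
\newcommand*{\ra}{\rangle}
\newcommand*{\Ball}{\mathbb{B}}
\newcommand*{\M}{\mathcal{M}}
\newcommand*{\Co}{\mathcal{C}}

\title{Optimal Tensor Methods for Empirical Risk and\\ Anisotropically Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods of order $p$ minimize a convex function with Lipschitz $p$-th derivative in $O(\e^{-2/(3p+1)})$ oracle calls, which is optimal over this class. We show that a better exponent is possible for empirical risks of linear predictors. For every $p\ge1$, with bounded features and convex losses having Lipschitz $p$-th derivatives, the dimension-free deterministic complexity is $\Theta(\e^{-2/(3p+3)})$. The method that attains it needs a bound on the distance to a solution, but neither the data nor any Lipschitz constant.
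We then let smoothness be measured in an arbitrary known seminorm. We determine the deterministic and randomized complexity, for every order and dimension, up to a constant factor for ellipsoidal seminorms and up to logarithmic factors in general.
Finally, for uniformly convex functions of degree $p+1$, we refine the $p$-th order condition number. We prove that the resulting linear rate is optimal under a trace-type smoothness bound when the dimension and the condition number are large enough. All bounds count oracle calls, with auxiliary problems solved exactly.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in\R^n},
\end{equation}
where $f$ is convex, its $p$-th derivative is $M_p$-Lipschitz, and some minimizer $x_*$ satisfies $\|x_*-x_0\|_2\le R$. An oracle returns the value of $f$ and its first $p$ derivatives. The goal is an $\e$-solution, that is, a point $\hat x$ with $f(\hat x)-f^*\le\e$.

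Building on \citet{ms13} and \citet{nes21}, three groups \citep{gas19,bub19,jia19} obtained the complexity $(M_pR^{p+1}/\e)^{2/(3p+1)}$ up to a logarithmic factor. This factor was later removed \citep{kg22,car22}. The bound is optimal for deterministic methods \citep{ass19,nes21}, and up to logarithms for randomized ones \citep{garg21}. For uniformly convex functions of degree $p+1$ with constant $\sigma_{p+1}$, \citet{gas19} introduced the condition number $\gamma_p=M_p/\sigma_{p+1}$ and proved the bound $\gamma_p^{2/(3p+1)}\log(1/\e)$. \citet{bai26} showed that it is tight when the dimension is unrestricted.

The constant $M_p$ describes the worst direction, and the hard instances have many orthogonal directions that are all equally bad. Consider instead a sum of ridge functions,
\begin{equation}\label{eq:erm}
f(x)=\sum_{i=1}^d\phi_i(\la a_i,x\ra),\qquad S_p=\sum_{i=1}^d\mu_i\|a_i\|_2^{p+1},
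\end{equation}
where $\phi_i$ is convex and $\phi_i^{(p)}$ is $\mu_i$-Lipschitz. Both test families of \citet{gas19} have this form. If $f$ is an average of losses with $\mu$-Lipschitz $p$-th derivatives and $\|a_i\|_2\le1$, then $S_p\le\mu$. The usual way to apply a tensor method is to use the estimate $M_p\le S_p$, which can hold with equality. But $S_p$ also bounds the \emph{sum} of the Lipschitz constants along any orthonormal system of directions. We show that a black-box method can find the few bad directions as it runs, and that this improves the error after $N$ calls by a factor of $N$.

\textbf{Our contributions.}
\begin{itemize}
\item We give a deterministic tensor method whose complexity depends on a nonincreasing sequence $M_p=M_{p,1}\ge M_{p,2}\ge\dots$ of Lipschitz constants, none of which it needs to know (Theorem~\ref{th:main}). It always attains the classical bound. On \eqref{eq:erm} its complexity is
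\[
O\Big(1+\big(S_pR^{p+1}/\e\big)^{\frac{2}{3p+3}}\Big).
\]
In high dimension this is optimal for deterministic methods, and for randomized methods with bounded queries (Theorem~\ref{th:erm}).
\item When smoothness is measured in a known seminorm, we show that the Gelfand widths of the seminorm determine the complexity up to logarithms. For a seminorm $\|Bh\|_2$ we give a formula in the singular values of $B$ that is exact up to a factor depending only on $p$ (Theorem~\ref{th:seminorm}). Here the lower bounds hold for all randomized methods.
\item For uniformly convex functions, restarts give the same gain in the exponent (Theorem~\ref{th:restart}). For degree $p+1$ we prove a randomized lower bound whose hard part occupies a number of coordinates independent of $\e$ (Theorem~\ref{th:uclower}). It yields two tight linear rates, in the parameter ranges stated in Corollary~\ref{cor:tight}.
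\end{itemize}

For quadratic functions, the benefit of eigenvalue decay is classical \citep{al86}. \citet{liu23} point out that empirical risks have Hessians of bounded trace, and exploit this in first-order methods. The closest work to ours is by \citet{og26}, who determine the complexity in every dimension for $p=1$ and the standard Euclidean norm. We borrow their extra coordinate for the objective level, and our penalty $\psi$ below reduces to theirs for $p=1$. Random offsets and nested cubes, which we use in the lower bounds, also appear in their paper. Non-Euclidean high-order problems are studied by \citet{cgm25} and \citet{log26}.

Our method also draws on inscribed ellipsoids \citep{tke88}, space dilation \citep{shor70}, accelerated level methods \citep{lan15} and ball oracles \citep{car20}. \citet{kos25} charge unsuccessful steps to a Frobenius norm in matrix games, much as we charge them to $S_p$. For the logistic loss in particular, \citet{car20} use quasi-self-concordance to obtain a second-order bound that is polylogarithmic in $1/\e$. We make no such assumption on the losses.

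\textbf{Notations and generalities.}
We put $\kappa=(3p+1)/2$ and $\ln_+=\max\{0,\ln\}$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $p$ unless stated otherwise. The Euclidean unit ball is $\Ball$. For $H\succ0$ we write $\|h\|_H=\la Hh,h\ra^{1/2}$ and $\|g\|_H^*=\|g\|_{H^{-1}}$.

The \emph{complexity} $\Co$ of a class is $1+N$, where $N$ is the least number of calls with which some randomized method finds an $\e$-solution with probability at least $2/3$ for each $f$ in the class. All our upper bounds are attained by deterministic methods. All our lower bounds remain valid if the oracle returns the germ of $f$ at the query point.

The Lipschitz constant of the $p$-th derivative along $h$ is
\[
L(h)=\sup_{x\in\R^n,\;t\ne0}\frac{|\nabla^pf(x+th)[h]^p-\nabla^pf(x)[h]^p|}{|t|}.
\]
It is homogeneous of degree $p+1$, and $M_p=\sup_{h\in\Ball}L(h)$. For an integer $m\ge1$ and a real $t>0$ define
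\begin{equation}\label{eq:Mpm}
M_{p,m}=\sup\Big\{\min_{j\le m}L(u_j):\ \sum_{j=1}^mu_ju_j^\top\preceq I\Big\},\qquad
m_f(t)=\min\{m:\ M_{p,m}\le t\,m^\kappa\}.
\end{equation}
Orthonormal systems are admissible in \eqref{eq:Mpm}. The sequence $M_{p,m}$ is nonincreasing, and the choice $u_j=u/\sqrt m$ gives
\begin{equation}\label{eq:sandwich}
m^{-(p+1)/2}M_p\le M_{p,m}\le M_p .
\end{equation}
For \eqref{eq:erm} we have $L(h)\le\sum_i\mu_i|\la a_i,h\ra|^{p+1}$. Also $\sum_j|\la a,u_j\ra|^{p+1}\le(\sum_j\la a,u_j\ra^2)^{(p+1)/2}\le\|a\|_2^{p+1}$. Hence $\sum_jL(u_j)\le S_p$, and
\begin{equation}\label{eq:trace}
M_{p,m}\le S_p/m .
\end{equation}
Finally, let $\theta_m=(\e m^\kappa)^{1/(p+1)}/R$. Since $\kappa\ge p+1$, we have $\theta_{jm}\ge j\theta_m$ for $j\ge1$.

\section{Tensor Method with Space Dilation}

Let $T(h)=\sum_{i=0}^p\frac1{i!}\nabla^if(z)[h]^i$. The procedure $\mathrm{Step}(z,H,r)$ picks any first-order stationary point $h$ for the minimization of $T$ over $\{\|h\|_H\le r\}$. Thus
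\begin{equation}\label{eq:stat}
\|h\|_H\le r,\qquad\la\nabla T(h),h\ra+r\|\nabla T(h)\|_H^*=0 .
\end{equation}
Using two oracle calls in total, it returns
\[
y=z+h,\quad g=\nabla f(y),\quad\Gamma=\la g,h\ra+r\|g\|_H^*,\quad P=\operatorname{span}\{h,\;H^{-1}(g-\nabla T(h))\}.
\]
The number $\Gamma$ measures how well the Taylor model has worked. When it is large, the plane $P$ contains a direction with a large Lipschitz constant.

The method localizes the pair $(x_*,f^*)$ in a polyhedron $Q\subset\R^n\times\R$. Fix an integer $m\ge1$ and a number $\Delta_0>0$. Put $\rho=R/\sqrt m$ and
\[
\psi(\eta)=\ln(\Delta_0/\eta)+pm(\e/\eta)^{1/p}\quad(\eta>0),\qquad\psi(\eta)=+\infty\quad(\eta\le0).
\]
Let $E=(v,t)+A\Ball\subset\R^{n+1}$ be an ellipsoid with $A$ invertible, and let $A_x$ consist of the first $n$ rows of $A$. For $F\in\R$ define
\begin{equation}\label{eq:Phi}
\Phi_F(E)=\frac{\|v-x_0\|_2^2+\|A_x\|_{\rm Fr}^2}{2\rho^2}-\frac n2-\ln\frac{|\det A|}{\rho^n\Delta_0}+\psi(F-t),
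\qquad V(Q,F)=\inf_{E\subset Q}\Phi_F(E).
\end{equation}
Here $\|\cdot\|_{\rm Fr}$ is the Frobenius norm and $\inf\emptyset=+\infty$. The expression depends on $A$ only through $AA^\top$, so it is a function of $E$.

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg:main} with $H_0=I$ and $m=1,2,4,\dots$ until a run does not abort. Its output is an $\e$-solution, and the total number of oracle calls is $O\big(m_f(\e/R^{p+1})\big)$.
\end{theorem}

By \eqref{eq:sandwich}, this is always $O\big(1+(M_pR^{p+1}/\e)^{2/(3p+1)}\big)$. The only inputs are $x_0$, $R$ and $\e$.

\begin{algorithm}[ht]
\caption{Tensor Method with Space Dilation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $R$, $\e$, an integer $m\ge1$, a matrix $H_0\succeq I$
\STATE $(y,g,\Gamma,P)=\mathrm{Step}(x_0,I,R)$, \ $\bar x=y$, \ $\Delta_0=\Gamma$. If $\Delta_0\le\e$, return $\bar x$.
\STATE $H=H_0$, \ $Q=\R^n\times[f(\bar x)-\Delta_0,\,f(\bar x)]$.
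\WHILE{$V(Q,f(\bar x))\le(2p+1)m+\frac12\ln\det H+2\ln(2\Delta_0/\e)$}
\STATE Let $(v,t)$ be the center of an ellipsoid attaining $V(Q,f(\bar x))$. Set
\[
\eta=f(\bar x)-t,\qquad\tau=\frac1{1+m(\e/\eta)^{1/p}},\qquad\delta=\frac{\tau\eta}2,\qquad z=(1-\tau)\bar x+\tau v .
\]
\STATE $(y,g,\Gamma,P)=\mathrm{Step}(z,H,\tau\rho)$.
\IF{$\Gamma>\delta$}
\STATE \emph{Dilation:} $H^{-1}\leftarrow H^{-1}-\frac12\sum_ie_ie_i^\top$, where $(e_i)$ is an $H$-orthonormal basis of $P$. Abort if this is the $m$-th dilation.
\ELSIF{$f(y)\le f(\bar x)-\delta$}
\STATE \emph{Descent:} $\bar x\leftarrow y$.
\ELSE
\STATE \emph{Cut:} $Q\leftarrow Q\cap\{(x,s):\ \la g,x-v\ra\le s-t\}$.
\ENDIF
\ENDWHILE
\RETURN $\bar x$
\end{algorithmic}
\end{algorithm}

\subsection{Regularized inscribed ellipsoids}

During a run, $Q$ lies in a slab of height $\Delta_0$, and $F=f(\bar x)$ does not exceed the top of this slab. So for $E\subset Q$ the last row of $A$ has norm at most $\Delta_0$, and $\psi(F-t)\ge0$. Hadamard's inequality and the bound $a^2/2-1/2-\ln a\ge0$ then give $V\ge0$. They also show that the sublevel sets of $\Phi_F$ are compact in $(v,t,A)$. Hence a finite $V$ is attained.

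\begin{lemma}\label{lem:ell}
Each descent and each cut increases $V(Q,f(\bar x))$ by at least $1/32$.
\end{lemma}

\begin{proof}
Let $E=(v,t)+A\Ball$ attain $V=V(Q,F)$, and put $W=A_x/\rho$. By polar decomposition, every ellipsoid can be written as
\[
E'=(v,t)+A\big(d+(I+Z)\Ball\big),\qquad Z=Z^\top\succ-I .
\]
Write $Q=(v,t)+A\{\zeta:\la u_i,\zeta\ra\le b_i\text{ for all }i\}$ with $\|u_i\|_2=1$ and $b_i\ge1$. Then $E'\subset Q$ means that $\la u_i,d\ra+\|(I+Z)u_i\|_2\le b_i$ for all $i$. Up to an additive constant,
\[
\Phi_F(E')=\varphi_F(d)+\tfrac12\|W(I+Z)\|_{\rm Fr}^2-\ln\det(I+Z),
\]
where $\varphi_F(d)=\frac12\|(v-x_0)/\rho+Wd\|_2^2+\psi(F-t-(Ad)_{n+1})$. This is a convex program with solution $(d,Z)=(0,0)$ and Slater point $(0,-I/2)$. So there are multipliers $\lambda_i\ge0$, which vanish unless $b_i=1$, such that
\begin{equation}\label{eq:kkt}
\nabla\varphi_F(0)+\sum_i\lambda_iu_i=0,\qquad W^\top W+\sum_i\lambda_iu_iu_i^\top=I .
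\end{equation}
Let $E'\subset Q$. When $b_i=1$, the number $s_i=-\la u_i,d\ra-\la Zu_i,u_i\ra$ is nonnegative. The function $\psi$ is convex and $\psi'(\eta)=-1/(\tau\eta)$. Therefore, for $F'\le F$,
\begin{align*}
\varphi_{F'}(d)&\ge\varphi_F(0)+\la\nabla\varphi_F(0),d\ra+\tfrac12\|Wd\|_2^2+\frac{F-F'}{\tau\eta},\\
\tfrac12\|W(I+Z)\|_{\rm Fr}^2&\ge\tfrac12\|W\|_{\rm Fr}^2+\operatorname{tr}(W^\top WZ).
\end{align*}
Substituting \eqref{eq:kkt}, we obtain
\begin{equation}\label{eq:excess}
\Phi_{F'}(E')-V\ge\frac{F-F'}{\tau\eta}+\sum_i\lambda_is_i+\tfrac12\|Wd\|_2^2+\big(\operatorname{tr}Z-\ln\det(I+Z)\big).
\end{equation}
All four terms are nonnegative. After a descent, the first one is at least $1/2$.

For a cut, take $F'=F$ and suppose that the left-hand side of \eqref{eq:excess} is at most $1/32$. Then $\sum_i\lambda_is_i\le1/32$ and $\|Wd\|_2\le1/4$. Apply $a-\ln(1+a)\ge a^2/(2+2|a|)$ to the eigenvalues of $Z$. This gives $\|Z\|_{\rm Fr}^2/(1+\|Z\|_{\rm Fr})\le1/16$, so $\|Z\|_{\rm Fr}\le1/3$. By \eqref{eq:kkt}, both $W^\top W$ and $\sum_i\lambda_iu_iu_i^\top$ are at most $I$. The Cauchy--Schwarz inequality now gives
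\begin{align*}
\|d\|_2^2&=\|Wd\|_2^2-\sum_i\lambda_i\la u_i,d\ra\big(s_i+\la Zu_i,u_i\ra\big)\\
&\le\|d\|_2\Big(\|Wd\|_2+\sum_i\lambda_is_i\Big)+\Big(\sum_i\lambda_i\la u_i,d\ra^2\Big)^{1/2}\Big(\sum_i\lambda_i\|Zu_i\|_2^2\Big)^{1/2}\\
&\le\|d\|_2\Big(\frac14+\frac1{32}+\frac13\Big).
\end{align*}
Hence $\|d\|_2<2/3\le\lambda_{\min}(I+Z)$, and $(v,t)$ is an interior point of $E'$. Such an ellipsoid does not survive a cut through $(v,t)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{lemma}\label{lem:step}
In $\mathrm{Step}(z,H,r)$, if $L(w)\le\Lambda\|w\|_H^{p+1}$ for all $w\in P$, then $\Gamma\le2\Lambda r^{p+1}/p!$.
\end{lemma}

\begin{proof}
Let $e=g-\nabla T(h)$ and $u=H^{-1}e\in P$. By \eqref{eq:stat}, $\Gamma\le2r\|e\|_H^*$. Any mollification $\tilde f$ of $f$ satisfies $|\nabla^{p+1}\tilde f(x)[w]^{p+1}|\le L(w)$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach's theorem). Applying this on $(P,\|\cdot\|_H)$ gives $|\nabla^{p+1}\tilde f(x)[h,\dots,h,u]|\le\Lambda r^p\|u\|_H$ for all $x$. Apply Taylor's formula to $s\mapsto\la\nabla\tilde f(z+sh),u\ra$ and let $\tilde f\to f$. We get $\la e,u\ra\le\Lambda r^p\|u\|_H/p!$, that is, $\|e\|_H^*\le\Lambda r^p/p!$.
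\end{proof}

For the initial step, convexity and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:init}
f(y)-f^*\le\la g,y-x_*\ra\le\Delta_0\le2M_pR^{p+1}.
\end{equation}
From now on we may assume that $\Delta_0>\e$.

\begin{lemma}\label{lem:run}
A run of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] It makes $O\big(m+\ln\det H_0+\ln(2\Delta_0/\e)\big)$ oracle calls.
\item[(b)] If it does not abort, it returns an $\e$-solution.
\item[(c)] It does not abort if $M_{p,m}\le\theta_m^{p+1}/8$, or if $L(h)\le\frac14\theta_m^{p+1}\|h\|_{H_0}^{p+1}$ for all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A dilation increases $H$, multiplies $\det H$ by at most $4$, and leaves $V$ unchanged. There are at most $m$ dilations. The number of other iterations is bounded by Lemma~\ref{lem:ell}, the inequality $V\ge0$, and the loop condition.

(b) Consider a cut, and write $F=f(\bar x)$. We have $\Gamma\le\delta$ and $f(y)>F-\delta$. Convexity at the point $(1-\tau)\bar x+\tau x_*=z+\tau(x_*-v)$ gives
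\[
(1-\tau)F+\tau f^*\ge f(y)+\tau\la g,x_*-v\ra-\la g,h\ra\ge F-2\delta+\tau\la g,x_*-v\ra+\tau\rho\|g\|_H^* .
\]
Since $2\delta=\tau(F-t)$, this is the inequality
\[
\la g,x_*-v\ra+\rho\|g\|_H^*\le f^*-t .
\]
So the cut keeps every $(x,s)$ with $\|x-x_*\|_H\le\rho$ and $s\ge f^*$. This remains true for all later values of $H$, because $H$ only increases.

Suppose that $f(\bar x)-f^*>\e$ when the loop condition is tested. Let $E_*$ have center $(x_*,f^*+\e/2)$ and matrix $\operatorname{diag}(\rho H^{-1/2},\e/2)$. It lies in the initial slab by \eqref{eq:init}, and it satisfies all the cuts. Since $H\succeq I$ and $\psi$ is decreasing,
\[
V\le\Phi_{f(\bar x)}(E_*)\le\frac m2+\frac12\ln\det H+\ln\frac{2\Delta_0}\e+\psi(\e/2),
\qquad\psi(\e/2)\le\ln\frac{2\Delta_0}\e+2pm .
\]
Hence the loop continues.

(c) Consider a dilation from $H$ to $H_+$. We have $\tau^{-p}\ge m^p\e/\eta$. By Lemma~\ref{lem:step}, there is $w\in P$ with $\|w\|_H=1$ and
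\[
L(w)>\frac{p!\,\delta}{2(\tau\rho)^{p+1}}=\frac{p!\,\eta}{4\tau^p\rho^{p+1}}\ge\frac{p!}4\,\theta_m^{p+1}.
\]
Under the second condition this is impossible, since $\|w\|_{H_0}\le1$. For the first condition, note that $ww^\top\preceq\sum_ie_ie_i^\top=2(H^{-1}-H_+^{-1})$. If there are $m$ dilations, with vectors $w_1,\dots,w_m$, these inequalities telescope. So $u_j=w_j/\sqrt2$ satisfy $\sum_ju_ju_j^\top\preceq H_0^{-1}\preceq I$. Since $p!\,2^{-(p+1)/2}\ge1/2$, we get $M_{p,m}\ge\min_jL(u_j)>\theta_m^{p+1}/8$.
\end{proof}

Now let $k=m_f(\e/R^{p+1})$, so that $M_{p,k}\le\theta_k^{p+1}$. For $m\ge3k$ we have $M_{p,m}\le\theta_k^{p+1}\le\theta_m^{p+1}/9$, and the run does not abort. The doubling therefore ends with $m<6k$. By \eqref{eq:init} and \eqref{eq:sandwich}, $\Delta_0\le2\e k^{2p+1}$. Summing the bound of Lemma~\ref{lem:run}(a) over the runs gives $O(k+\ln^2(2k))=O(k)$ calls. Theorem~\ref{th:main} is proved.

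\subsection{Optimality for empirical risk minimization}

\begin{theorem}\label{th:erm}
Consider the functions \eqref{eq:erm}, with any $d$, that have $S_p\le S$ and a minimizer within distance $R$ of $x_0$. Let $K=(SR^{p+1}/\e)^{2/(3p+3)}$. The method of Theorem~\ref{th:main} finds an $\e$-solution in $O(1+K)$ calls. Conversely, a method that does so in $N$ calls, and sees $f$ only through the oracle, has $N+1\ge cK$ in each of the following cases.
\begin{enumerate}
\item[(a)] The method is deterministic and $n\ge3(N+1)$.
\item[(b)] The method succeeds with probability $2/3$, its queries and output lie within distance $\bar R$ of $x_0$, and $n$ is large enough in terms of $N$ and $\bar R/R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:main} and \eqref{eq:trace}, because $\kappa+1=(3p+3)/2$.

For the lower bound we use the chain of \citet{nes21}, with a flat region as in \citet{ws16}. Let $x_0=0$ and $m=2(N+1)$. Take orthonormal $v_1,\dots,v_m$, and put $v_{m+1}=0$ and $s_i=\la v_i-v_{i+1},x\ra$. With $\phi(s)=(s-1)_+^{p+1}/(p+1)-s$, let
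\[
G(x)=\sum_{i=1}^m\phi(s_i)=-\la v_1,x\ra+\sum_{i=1}^m\frac{(s_i-1)_+^{p+1}}{p+1}.
\]
Then $S_p\le Cm$. The minimum is attained when all $s_i=2$, at a point of norm at most $2m^{3/2}$.

Let $G_t$ keep only the terms $i<t$ of the last sum. It depends only on $v_1,\dots,v_t$, and $G=G_t$ near any $x$ with $|\la v_i,x\ra|<1/2$ for all $i\ge t$. Answer the $t$-th query $x_t$ using $G_t$, and call the output $x_{N+1}$. Then $x_t$ depends only on $v_1,\dots,v_{t-1}$ and the random seed. We want
\begin{equation}\label{eq:hidden}
|\la v_i,x_t\ra|<1/2\qquad\text{for all }i\ge t .
\end{equation}
In case (a), choose each $v_i$ orthogonal to all $x_t$ with $t\le i$. In case (b), choose a uniformly random orthonormal system. Given the seed and $v_1,\dots,v_{t-1}$, the mean of $\la v_i,x_t\ra^2$ is at most $\|x_t\|_2^2/(n-m)$. So \eqref{eq:hidden} holds with probability at least $9/10$ for large $n$.

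Under \eqref{eq:hidden} all the answers are those of $G$. At the output, more than $m/2$ of the $s_i$ are less than $1$, and each of them has $\phi(s_i)-\phi(2)>1/2$. The error thus exceeds $m/4$. Finally, take $f(x)=\alpha G(2m^{3/2}x/R)$ with $\alpha=cSR^{p+1}m^{-(3p+5)/2}$. This function is in the class, and the error on it exceeds $cSR^{p+1}m^{-(3p+3)/2}/4$.
\end{proof}

\subsection{Implementation details}

With $A\succ0$, problem \eqref{eq:Phi} is a strictly convex log-determinant program. It is invariant under orthogonal maps of $x-x_0$ that fix the gradients used in the cuts. By uniqueness, its solution has semi-axes $\rho$ in all directions of $\R^n$ orthogonal to these gradients. So after $j$ cuts it reduces to a problem about ellipsoids of dimension at most $j+1$, whatever the value of $n$.

Condition \eqref{eq:stat} has an explicit solution for $p=1$, and is a convex trust-region problem for $p=2$. For $p\ge3$ the polynomial $T$ can be nonconvex, but any stationary point will do. We assume that both auxiliary problems are solved exactly, and we do not bound their arithmetic cost.

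\section{Extension for an Arbitrary Seminorm}

Now suppose that the method is given a seminorm $\|\cdot\|_\circ$ such that
\begin{equation}\label{eq:semi}
L(h)\le\|h\|_\circ^{p+1},\qquad h\in\R^n .
\end{equation}
For \eqref{eq:erm} one can take $\|h\|_\circ^{p+1}=\sum_i\mu_i|\la a_i,h\ra|^{p+1}$. The Gelfand widths of the seminorm are
\[
w_k=\min_{\operatorname{codim}U\le k}\ \max_{h\in U\cap\Ball}\|h\|_\circ,\qquad k\ge0,
\]
where $U$ ranges over linear subspaces.

\begin{theorem}\label{th:seminorm}
Let $\Co$ be the complexity of the class of all convex $f$ that satisfy \eqref{eq:semi} and have a minimizer within distance $R$ of $x_0$. The following hold for all $n$, $R$ and $\e$.
\begin{enumerate}
\item[(a)] If $\|h\|_\circ=\|Bh\|_2$ and $B$ has singular values $s_1\ge\dots\ge s_n\ge0$, then
\[
\Co=\Theta\Big(\min_{m\ge1}\Big\{m+\sum_{i=1}^n\ln_+\frac{s_i}{\theta_m}\Big\}\Big).
\]
\item[(b)] For any seminorm, let $m_*=\min\{m\ge1:w_m\le\theta_m\}$. Then
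\[
\frac{c\,m_*}{\ln(2m_*)}\le\Co\le C\,m_*\Big(1+\ln_+\frac{w_0}{\theta_{m_*}}\Big).
\]
\end{enumerate}
\end{theorem}

Thus a large singular value adds only its logarithm to the complexity. If $s_i=i^{-a}$ with $a>0$ and $n$ is large, the optimal error after $N$ calls is of order $R^{p+1}N^{-\kappa-a(p+1)}$, with constants depending also on $a$. If $B=M_p^{1/(p+1)}I$, we obtain the complexity of \eqref{eq:problem} in every dimension:
\begin{equation}\label{eq:alldim}
\Co=\Theta\Big(1+n\ln\Big(1+\frac1n\big(M_pR^{p+1}/\e\big)^{\frac2{3p+1}}\Big)\Big).
\end{equation}
The case $p=1$ of \eqref{eq:alldim} is due to \citet{og26}.

\subsection{Proof of the upper bounds}

For (a), fix $m$. Let $H_0$ have the eigenvectors of $B^\top B$ and eigenvalues $\max\{1,s_i^2/\theta_m^2\}$. Then $\|Bh\|_2\le\theta_m\|h\|_{H_0}\le\frac12\theta_{2m}\|h\|_{H_0}$. By Lemma~\ref{lem:run}(c), the run with parameters $2m$ and $H_0$ does not abort. We have $\ln\det H_0=2\sum_i\ln_+(s_i/\theta_m)$, and \eqref{eq:init} gives $\Delta_0/\e\le2m^\kappa(s_1/\theta_m)^{p+1}$. The bound follows from Lemma~\ref{lem:run}(a).

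For (b), let $U$ attain $w_{m_*}$, and split $h=h_U+h_\perp$ orthogonally. Then
\[
\|h\|_\circ^2\le2w_{m_*}^2\|h_U\|_2^2+2w_0^2\|h_\perp\|_2^2 .
\]
Apply (a) to the right-hand side with $m=2m_*$, and note that $\sqrt2\,w_{m_*}\le\theta_{2m_*}$.

\subsection{A family of hard instances}\label{s:hard}

We use a randomized version of the nested piecewise linear functions of \citet{ny83}. Fix integers $J_1,\dots,J_k\ge1$ with sum $m$. For each of the $m$ indices $(i,l)$, where $1\le i\le k$ and $0\le l<J_i$, draw $\omega_{il}=(\xi_{il},b_{il})$ independently and uniformly from $\{\pm1\}\times\{1,\dots,m\}$. Put
\[
\nu_{il}=3m\cdot16^{J_i-1-l},\qquad z_{i0}=0,\qquad z_{i,l+1}=z_{il}-3\cdot4^l\nu_{il}\,\xi_{il},
\]
and define affine \emph{pieces} on $\R^k$ by
\begin{equation}\label{eq:pieces}
\ell_{il}(u)=4^{-l}\xi_{il}(u_i-z_{il})+\nu_{il}+3b_{il}.
\end{equation}
Let $u^*_i=z_{i,J_i}$. Successive shifts of $z_{il}$ shrink by a factor of $4$, so $4^{-l}\xi_{il}(u_i^*-z_{il})\le-2\nu_{il}$. Also $3b_{il}\le\nu_{il}$. Hence
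\begin{equation}\label{eq:ustar}
\ell_{il}(u^*)\le0\ \text{ for all }(i,l),\qquad|u_i^*|\le4\nu_{i0}\le m\,16^{J_i}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:probe}
Suppose that a randomized method makes at most $m/3200$ queries $u\in\R^k$. For each query it receives all the pieces whose value at $u$ is within $2$ of $\max_{i,l}\ell_{il}(u)$. Then, with probability at least $9/10$, all its queries satisfy $\max_{i,l}\ell_{il}(u)>3m$.
\end{lemma}

\begin{lemma}\label{lem:smax}
For each $d\ge2$ there are convex, coordinatewise nondecreasing functions $\M_2,\M_\infty\in C^{p+1}(\R^d)$ with the following properties.
\begin{enumerate}
\item[(a)] Both satisfy $\max_ju_j\le\M(u)\le\max_ju_j+1$ and $\M(u+t\mathbf 1)=\M(u)+t$.
\item[(b)] Coordinates more than $2$ below the maximum can be replaced by $-\infty$ without changing the value. If only one coordinate remains, the value equals that coordinate.
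\item[(c)] For $1\le l\le p+1$,
\[
|\nabla^l\M_2(u)[h]^l|\le C\|h\|_2^l,\qquad|\nabla^l\M_\infty(u)[h]^l|\le C(\ln d)^{l-1}\|h\|_\infty^l .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of the lower bounds}

Let $x_0=0$ and $m=3200\,\Co$. Take a method that attains $\Co$, and count its output as one more query. For a linear map $u(x)$ and $\M\in\{\M_2,\M_\infty\}$, put
\[
f(x)=\frac\e m\,\M\big(3,(\ell_{il}(u(x)))_{i,l}\big).
\]
This function is convex. By \eqref{eq:ustar} and Lemma~\ref{lem:smax}, any $x$ with $u(x)=u^*$ minimizes it, with value $3\e/m$. Its germ at $x$ is determined by the reply to $u(x)$ in Lemma~\ref{lem:probe}. So if $u^*$ is in the range of $u(\cdot)$, the error exceeds $(3m-3)\e/m>\e$ with probability at least $9/10$. A method that is correct on the class would succeed with probability at least $\frac9{10}\cdot\frac23$ if $f$ belonged to the class with probability $9/10$. Hence no choice of $u(\cdot)$ can achieve this.

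\emph{Part (a).} Choose orthonormal coordinates in which $\|Bh\|_2^2=\sum_is_i^2h_i^2$. Take $\M_2$ and $u_i=\beta s_ix_i$ on the $k$ coordinates in use, where
\[
\beta=c_1(m/\e)^{1/(p+1)}=\frac{c_1m^{3/2}}{R\theta_m}.
\]
The linear part of $u\mapsto(\ell_{il}(u))_{i,l}$ has norm at most $2$. So \eqref{eq:semi} holds if $c_1=c_1(p)$ is small enough. If $16^{J_i}\le c_1s_i/\theta_m$ for all $i\le k$, then \eqref{eq:ustar} gives a minimizer with at most $m$ nonzero coordinates, each of size at most $R/\sqrt m$. Then $f$ is always in the class. Hence no such integers $J_i$ have sum $m$, which means that
\[
\sum_{i:\,s_i>0}\max\big\{0,\lfloor\log_{16}(c_1s_i/\theta_m)\rfloor\big\}<m .
\]
Let $D=\lceil16/c_1\rceil$. Since $\theta_{Dm}\ge D\theta_m$, we get $\sum_i\ln_+(s_i/\theta_{Dm})<m\ln16$. So the minimum in (a) is at most $(D+3)m=O(\Co)$.

\emph{Part (b).} We first show that $w_m\le C\theta_m\ln m$. Assume that $w_m>0$, and let $K=\{g:\la g,h\ra\le\|h\|_\circ\text{ for all }h\}$. Since $\|h\|_\circ=\max_{g\in K}\la g,h\ra$, every subspace of dimension at most $m$ is at distance at least $w_m$ from some point of $K$. Choose $g_1,\dots,g_m\in K$ with the largest Gram determinant. This determinant is positive. By maximality, each $g_i$ is at distance at least $w_m$ from the span of the others. So the dual basis $g_1^*,\dots,g_m^*$ of their span satisfies $\|g_i^*\|_2\le1/w_m$.

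Take $\M_\infty$, $k=m$, all $J_i=1$, and $u_i=\beta\la g_i,x\ra$ with $\beta=c_1m^{3/2}/(R\theta_m\ln m)$. Then \eqref{eq:semi} holds for small $c_1$. A minimizer is $x_*=-9m\beta^{-1}\sum_i\xi_{i0}g_i^*$, and $\mathbb E\|x_*\|_2^2\le81m^3/(\beta w_m)^2$. By Markov's inequality, $\|x_*\|_2\le CR\theta_m\ln m/w_m$ with probability at least $9/10$. This bound must therefore exceed $R$, which proves the claim.

For $m'=\lceil C\ln m\rceil m$ we now have $w_{m'}\le w_m\le\theta_{m'}$. Hence $m_*\le m'=O(\Co\ln(2\Co))$, which is the lower bound in (b). Theorem~\ref{th:seminorm} is proved.

\section{Extension for Uniformly Convex Case}

Let $2\le q\le p+1$ and $\sigma>0$. Assume that $f(x_0)-f^*\le\Delta$ and
\begin{equation}\label{eq:uc}
f(y)\ge f(x)+\la\nabla f(x),y-x\ra+\frac\sigma q\|y-x\|_2^q,\qquad x,y\in\R^n .
\end{equation}
We restart as in \citet{gas19}, with $q$, $\sigma$ and $\Delta$ known. Put $z_0=x_0$ and $\Delta_{(j)}=2^{-j}\Delta$. Let $z_{j+1}$ be the output of the method of Theorem~\ref{th:main}, started at $z_j$ with radius $(q\Delta_{(j)}/\sigma)^{1/q}$ and accuracy $\Delta_{(j)}/2$. Throughout this section $\e\le\Delta/4$.

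\begin{theorem}\label{th:restart}
Let $J=\lceil\log_2(\Delta/\e)\rceil$. Then $z_J$ is an $\e$-solution, and the number of oracle calls is
\[
O\Big(\sum_{j<J}m_f\Big(\sigma^{\frac{p+1}q}\Delta_{(j)}^{-\frac{p+1-q}q}\Big)\Big).
\]
For $q=p+1$ this is $O\big(m_f(\sigma)\ln(\Delta/\e)\big)$.
\end{theorem}

\begin{proof}
If $f(z_j)-f^*\le\Delta_{(j)}$, then the radius is valid by \eqref{eq:uc}, and Theorem~\ref{th:main} gives $f(z_{j+1})-f^*\le\Delta_{(j+1)}$. The same theorem bounds the cost of each restart. Constant factors in the argument of $m_f$ can be moved outside, since $m_f(t/i)\le i\,m_f(t)$ for integers $i\ge1$.
\end{proof}

For $q=p+1$, the number $m_f(\sigma)\le\lceil\gamma_p^{2/(3p+1)}\rceil$ takes over the role of the $p$-th order condition number. Two examples follow from \eqref{eq:trace}. If $f$ is \eqref{eq:erm} plus $\lambda\|x\|_2^{p+1}$, then $M_{p,m}\le S_p/m+C\lambda$ and $\sigma\ge c\lambda$. If $f$ is \eqref{eq:erm} plus $\lambda\|x\|_2^2$ and $p\ge2$, then $M_{p,m}\le S_p/m$ and $q=2$. The respective bounds are
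\[
O\Big(\Big(1+\frac{S_p}\lambda\Big)^{\frac2{3p+3}}\ln\frac\Delta\e\Big)
\qquad\text{and}\qquad
O\Big(\Big(\frac{S_p\Delta^{(p-1)/2}}{\lambda^{(p+1)/2}}\Big)^{\frac2{3p+3}}+\ln\frac\Delta\e\Big).
\]

Each restart pays for the bad directions again. For $q=p+1$ this cannot be avoided in general, even if these directions are known.

\begin{theorem}\label{th:uclower}
There is $C_0=C_0(p)\ge1$ with the following property. Let $3200\le k\le n$, and let $\Pi$ be the projection onto the first $k$ coordinates. Consider the functions that satisfy \eqref{eq:uc} with $q=p+1$, $f(x_0)-f^*\le\Delta$, and
\[
L(h)\le C_0\sigma\big(k^\kappa\|\Pi h\|_2^{p+1}+\|h\|_2^{p+1}\big).
\]
This class has complexity $\Co\ge c\,k\ln(\Delta/\e)$.
\end{theorem}

\begin{proof}
\emph{Construction.} We work first on $\R^k$ with the Euclidean norm $|x|=\|x\|_2/\sqrt k\le\|x\|_\infty$. Take the pieces \eqref{eq:pieces} with all $J_i=1$, so that $m=k$, and drop the index $l$. Then $\ell_i(9kx)/(9k)-\xi_ix_i\in(1/3,2/3]$. Define
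\[
g_\omega(x)=\frac1{9k}\,\M_2\Big(\big(\ell_i(9kx)\big)_i,\ \big(9k(x_i-2)\big)_i,\ \big(9k(-x_i-2)\big)_i\Big).
\]
By Lemma~\ref{lem:smax}, $\|x\|_\infty-2\le g_\omega(x)\le\|x\|_\infty+0.7$, and
\begin{equation}\label{eq:gder}
|\nabla^lg_\omega(x)[h]^l|\le Ck^{3l/2-1}|h|^l,\qquad1\le l\le p+1 .
\end{equation}
Let $\beta=1/100$ and $f_0(x)=\beta|x|^2$. Given $f_s$, draw a fresh $\omega$ with signs $\xi$, and put
\[
a(x)=g_\omega(x)+\beta|x|^2,\qquad b(x)=\beta^{p+1}f_s\Big(\frac{x+\xi}\beta\Big),\qquad f_{s+1}=\beta\,\M_2(a/\beta,b/\beta).
\]
Each $f_s$ is convex, and $0\le f_s(x)\le\|x\|_\infty+1+\beta|x|^2$. Indeed, this bound for $f_s$ and the inequality $|x+\xi|^2\le|x|^2+2\|x\|_\infty+1$ give
\begin{equation}\label{eq:bbound}
0\le b(x)\le\beta|x|^2+0.03(\|x\|_\infty+1),
\end{equation}
and the bound for $f_{s+1}$ follows. From \eqref{eq:bbound} and Lemma~\ref{lem:smax}(b) we obtain two facts.
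\begin{enumerate}
\item[(i)] If $\|x\|_\infty\ge3$ or $\max_i\ell_i(9kx)>3k$, then $a(x)-b(x)>0.2$. So $f_{s+1}=a$ near $x$.
\item[(ii)] If $\|x+\xi\|_\infty\le0.1$, then $a(x)<-0.2$. So $f_{s+1}=b$ near $x$.
\end{enumerate}
Outside the cube in (ii) we have $\|(x+\xi)/\beta\|_\infty>10$. There, by (i) at the previous level, the function $f_s$ inside $b$ coincides with $g_{\omega'}+\beta|\cdot|^2$, where $\omega'$ is the previous draw. For $s=0$ it is just $\beta|\cdot|^2$.

\emph{Smoothness.} We claim that $|\nabla^{p+1}f_s(x)[h]^{p+1}|\le Ck^\kappa|h|^{p+1}$, with $C$ independent of $s$. In the cube (ii), the bound passes from $f_s$ to $f_{s+1}$ with the same constant, by scaling. For $\|x\|_\infty\ge3$ it follows from (i) and \eqref{eq:gder}. In the remaining bounded region, both $a$ and $b$ satisfy \eqref{eq:gder} with a constant independent of $s$. By the chain rule, $\nabla^{p+1}f_{s+1}[h]^{p+1}$ is a bounded combination of products of $i\ge1$ derivatives of $a$ and $b$ of total order $p+1$. Each product is at most $Ck^{3(p+1)/2-i}|h|^{p+1}\le Ck^\kappa|h|^{p+1}$.

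\emph{Uniform convexity.} Let $x_0^*=0$ and $x_{s+1}^*=-\xi+\beta x_s^*$. Then $\|x_s^*\|_\infty\le2$, and $f_s(x_s^*)=0$ by (ii). The partial derivatives of $\M_2$ are nonnegative and sum to one. So outside the cube (ii), $\nabla^2f_{s+1}(x)[h]^2\ge2\beta^p|h|^2$. Inside that cube we use induction and scaling. Together these give
\[
\nabla^2f_s(x)[h]^2\ge2\beta^p\,12^{1-p}\,|x-x_s^*|^{p-1}|h|^2\qquad\text{whenever }\|x\|_\infty\le10 .
\]
Fix $J\ge1$. For $(x,x')\in\R^k\times\R^{n-k}$ set
\[
f(x,x')=f_J(x)+(|x|-2)_+^{p+1}+\|x'\|_2^{p+1}.
\]
The two added terms are convex, vanish at $(x_J^*,0)$, and have $C$-Lipschitz $p$-th derivatives. The first of them has curvature at least $c|x|^{p-1}$ for $|x|\ge3$. Hence $f(x,0)-c|x-x_J^*|^{p+1}$ is convex on $\R^k$. The $(p+1)$-th power of a Euclidean norm is uniformly convex of degree $p+1$, with a constant depending only on $p$ \citep{nes08}. So the same is true of $f$ in the norm $(|x|^2+\|x'\|_2^2)^{1/2}$. Also $f^*=0$ and $f(0)\le1$. After a linear change of variables, $\Delta f$ belongs to the class in the theorem.

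\emph{Counting queries.} Number the $J$ draws of $\omega$ from the outermost to the innermost, and count the output as a query. Stage $j$ starts at the query that ended stage $j-1$, and stage $1$ starts at the first query. Stage $j$ ends at the first query, from its start on, at which all the pieces of draw $j$ are at most $3k$ in their rescaled coordinates. At that moment we disclose draw $j$ to the method.

By (i), until stage $j$ ends, the germ of $f$ at each query is determined by the disclosed draws and by the replies of Lemma~\ref{lem:probe} for draw $j$. Let $N_0=\lfloor k/3200\rfloor$. Given the past, the probability that stage $j$ ends fewer than $N_0$ queries after its start is at most $1/10$. By Markov's inequality, the probability that all the stages end within $JN_0/2$ queries is at most $1/5$. If some stage has not ended at the output, then $f>\beta^{(p+1)(J-1)}/3$ there, because $f_{s+1}\ge\max\{a,b\}$. It remains to take the largest $J$ with $\beta^{(p+1)(J-1)}/3\ge\e/\Delta$. It satisfies $J\ge c\ln(\Delta/\e)$.
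\end{proof}

\begin{corollary}\label{cor:tight}
Consider functions that satisfy \eqref{eq:uc} with $q=p+1$ and $f(x_0)-f^*\le\Delta$. There is $C_1=C_1(p)$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $S/\sigma\ge C_1$ and $n\ge(S/\sigma)^{2/(3p+3)}$. The class with $M_{p,m}\le S/m+C_0\sigma$ for all $m$ has complexity $\Theta\big((S/\sigma)^{2/(3p+3)}\ln(\Delta/\e)\big)$.
\item[(b)] Let $\gamma\ge C_1$, $n\ge3200$ and $\e\le\Delta/\gamma$. The class with $M_p\le\gamma\sigma$ has complexity $\Theta\big(\min\{n,\gamma^{2/(3p+1)}\}\ln(\Delta/\e)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:restart}, and from \eqref{eq:alldim} with $R^{p+1}=(p+1)\Delta/\sigma$. For a system admissible in \eqref{eq:Mpm}, $\sum_j\|\Pi u_j\|_2^{p+1}\le\sum_j\|\Pi u_j\|_2^2\le k$. So the functions of Theorem~\ref{th:uclower} satisfy $M_{p,m}\le C_0\sigma(k^{\kappa+1}/m+1)$ and $M_p\le2C_0\sigma k^\kappa$. For the lower bounds take $k=\lfloor(S/(C_0\sigma))^{1/(\kappa+1)}\rfloor$ in (a), and $k=\min\{n,\lfloor(\gamma/(2C_0))^{1/\kappa}\rfloor\}$ in (b).
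\end{proof}

The hard functions in Theorems~\ref{th:seminorm} and~\ref{th:uclower} are not built as sums of ridge functions. We therefore claim optimality within the class \eqref{eq:erm} only in Theorem~\ref{th:erm}. The upper bounds of Theorem~\ref{th:seminorm} use the seminorm as an input. We do not settle whether they can be attained for every seminorm and every order without this knowledge.

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Fix the random seed of the method. We compute the replies by \emph{probes}, which are questions of the form ``is $\omega_{il}=a$?''. After any sequence of probes, $\omega$ is uniform on a product of sets. We show that a query needs few probes on average, while finding a point with a small maximum needs many.

Let $U_{il}(u)=4^{-l}|u_i-z_{il}|+\nu_{il}$. For all values of the parameters,
\begin{equation}\label{eq:envelope}
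\ell_{i,l+1}(u)\le U_{i,l+1}(u)+\nu_{i,l+1}\le4^{-l-1}|u_i-z_{il}|+\tfrac34\nu_{il}+\tfrac18\nu_{il}\le U_{il}(u).
\end{equation}
A \emph{candidate} for the index $(i,l)$ consists of a prefix of signs $\xi_{i0},\dots,\xi_{i,l-1}$ and a value of $\omega_{il}$. It defines an affine function by \eqref{eq:pieces}, and it is \emph{true} if it agrees with $\omega$. For a given query $u$, index and prefix, call the $m$ candidates with $\xi_{il}=\operatorname{sign}(u_i-z_{il})$ \emph{high}, where $\operatorname{sign}0=1$. Their values at $u$ exceed $U_{il}(u)\ge3m$.

To answer $u$, scan all candidates in order of decreasing value at $u$. When the earlier probes do not determine whether the current candidate is true, probe its value of $\omega_{il}$. Stop when the values fall more than $2$ below that of the first true candidate.

We claim that, whenever a probe is made, the prefix of the current candidate is already known to be correct. Suppose that its signs before level $l'<l$ are known to be correct. By \eqref{eq:envelope}, the high candidates for $(i,l')$ with that prefix have larger values than the current one. So it is already known whether one of them is true, and this determines $\xi_{il'}$. This sign agrees with the current candidate, which would otherwise be known to be false. The claim follows by induction. Hence each probe decides its candidate, and the scan produces the correct reply.

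Each probe is answered ``yes'' with conditional probability at least $1/(2m)$. So the expected number of probes up to the first true candidate is at most $2m$. Offsets are spaced by $3$, so an interval of length $2$ contains at most two candidates with the correct prefix for each index. The rest of the scan thus takes at most $2m$ probes. Altogether, $N$ queries take at most $4mN$ probes in expectation.

Suppose that some query has $\max_{i,l}\ell_{il}(u)\le3m$. Then, for every index, the $m$ high candidates with the correct prefix have been scanned and are known to be false. So every index has received either a ``yes'' or at least $m$ probes. Call an index \emph{lucky} if it receives a ``yes'' within its first $\lfloor m/20\rfloor$ probes. If the other components of $\omega$ are fixed, the probes of this index follow a fixed sequence until the first ``yes''. Hence each index is lucky with probability at most $1/40$. By Markov's inequality, at least half of the indices are lucky with probability at most $1/20$. If fewer than half are lucky, such a query requires more than $m^2/40$ probes in total. This has probability at most $160N/m\le1/20$.
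\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smax}]
For $\M_2$ we smooth with a product kernel, as do \citet{bb25} and \citet{log26}. Fix an even $\chi\in C^\infty(\R)$ supported in $[-1/p,1/p]$ with $\int\chi^2=1$, and let $\pi(\zeta)=\prod_j\chi^2(\zeta_j)$. Put $\M_2(u)=\mathbb E\max_j(u_j+\zeta_j)$, where $\zeta$ has density $\pi^{*p}$, the $p$-fold convolution. Since $\zeta$ is centered and $\|\zeta\|_\infty\le1$, convexity, monotonicity, (a) and (b) are immediate.

Under $\pi$, the variables $2\chi'(\zeta_j)/\chi(\zeta_j)$ are independent and centered, with variance at most $4\int(\chi')^2$. Hence $\|\partial_h\pi\|_{L^1}\le C\|h\|_2$. Also $|\partial_h\max|\le\|h\|_2$ almost everywhere. So (c) follows from
\[
\partial_h^l\M_2=(\partial_h\max)*(\partial_h\pi)^{*(l-1)}*\pi^{*(p+1-l)} .
\]

For $\M_\infty$, let $\alpha=p+2+\ln d$ and $\varphi(a)=(1+a)_+^\alpha$. Define $\M_\infty(u)$ as the unique $t$ with $\sum_j\varphi(u_j-t)=1$. Its epigraph $\{(u,t):\sum_j\varphi(u_j-t)\le1\}$ is convex. Monotonicity, (a) and (b) follow from the definition, and smoothness follows from the implicit function theorem.

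Fix $h$ with $\|h\|_\infty\le1$. Put $t(s)=\M_\infty(u+sh)$ and $a_j(s)=u_j+sh_j-t(s)\le0$. Since $\sum_j\varphi(a_j)=1$, we have $\sum_j\varphi'(a_j)\ge\alpha$. H\"older's inequality gives $\sum_j\varphi^{(i)}(a_j)\le\alpha^id^{i/\alpha}\le(e\alpha)^i$ for $i\le p+1$. The derivative $t'$ is a weighted average of the $h_j$, so $|t'|\le1$ and $|a_j'|\le2$. For $l\ge2$ we have $a_j^{(l)}=-t^{(l)}$. Differentiating the defining identity $l$ times gives
\[
t^{(l)}\sum_j\varphi'(a_j)=\sum_{\mathcal P}\sum_j\varphi^{(|\mathcal P|)}(a_j)\prod_{I\in\mathcal P}a_j^{(|I|)},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,l\}$ into at least two blocks. By induction on $l$, the product is at most $C\alpha^{l-|\mathcal P|}$ in absolute value. Hence $|t^{(l)}|\le C\alpha^{l-1}$, which proves (c).
\end{proof}

\end{document}
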